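\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\widehat{\mathbb H}}
\newcommand{\DD}{\mathbb D}
\newcommand{\bS}{\mathbf S}
\newcommand{\al}{\langle\!\langle}
\newcommand{\ar}{\rangle\!\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs of Two Controllability Theorems for the Heat Equation
with Variable Coefficients on a Half-Axis under a Neumann Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $w_t=\frac1\rho(kw_x)_x+\gamma w$, $x>0$, $t\in(0,T)$,
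with a control $u\in L^\infty(0,T)$ in the Neumann condition at $x=0$. The
Liouville substitution is assumed to turn it into $z_t=z_{\lambda\lambda}-rz$
on an infinite half-axis, with $r$ bounded. We give short proofs of two theorems
of Fardigola and Khalina. First, the states reachable from any given state in a
given time are dense in the modified Sobolev space of order one. Second, if $r$
is also integrable, then only the zero state can be steered to zero. Each proof
rests on one elementary inequality for functions of one variable. We use no
transformation operators, no parabolic Carleman estimates, and no controllability
results for constant coefficients. Examples show that our assumptions are weaker
than the original ones.

\medskip\noindent
\emph{Key words:} heat equation, null controllability, approximate
controllability, backward uniqueness.
\end{abstract}

\section{Introduction}\label{s:intro}

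A boundary control for the heat equation on a half-axis can bring the state
arbitrarily close to any target, but it cannot bring a nonzero square integrable
state exactly to zero. For \emph{constant coefficients}, results of this kind can
be found in \cite{DE,FK19,FK21,KO,MZ}. \emph{Variable coefficients} were treated
by Fardigola and Khalina, with a Dirichlet control in \cite{FK22} and with a
Neumann control in \cite{FK}.

Our subject is the system of \cite{FK}:
\begin{align}
&w_t=\frac1\rho(kw_x)_x+\gamma w, && x>0,\ t\in(0,T),\label{eq}\\
&\big(\sqrt{k/\rho}\,w_x\big)\big|_{x=0}=u, && t\in(0,T),\label{bc}\\
&w(\cdot,0)=w^0, && x>0,\label{ic}
\end{align}
with $T>0$ and $u\in L^\infty(0,T)$. As there, $\rho,k\in C^1[0,+\infty)$ are
positive, $\rho k\in C^2[0,+\infty)$, $(\rho k)'(0)=0$, all coefficients are
extended evenly to $\mathbb R$, and
\[
\sigma(x)=\int_0^x\sqrt{\rho(\xi)/k(\xi)}\,d\xi\to+\infty
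\quad\text{as }x\to+\infty .
\]
Set
\[
Q_1=\sqrt{k/\rho}\,\frac{(\rho k)'}{4\rho k},\qquad
q=\sqrt{k/\rho}\,Q_1'+Q_1^2-\gamma .
\]
We always suppose that
\begin{equation}\label{bounded}
q\in L^\infty(0,+\infty).
\end{equation}
For the result on controllability to zero we also need
\begin{equation}\label{integrable}
q\sqrt{\rho/k}\in L^1(0,+\infty).
\end{equation}
The hypotheses of \cite{FK} are \eqref{bounded}, $q\in C^1[0,+\infty)$, and
$\sigma q\sqrt{\rho/k}\in L^1(0,+\infty)$. They imply \eqref{integrable},
because $\sigma(x)\ge1$ for large $x$. Hence Theorems \ref{t:null} and
\ref{t:approx} below contain both main theorems of \cite{FK}.

The proof in \cite{FK} transfers these theorems from the constant coefficient
case \cite{FK21}. It needs the transformation operator of the Sturm--Liouville
problem, its extension to distributions, estimates of its kernel, and a weakly
singular Volterra equation relating the two controls. From that scheme we keep
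only the Liouville substitution. Apart from basic functional analysis, the only
result we quote is the textbook fact that an elliptic form generates an analytic
semigroup. Unlike \cite{FK}, we obtain no formulas for the approximating controls.

To exclude controllability to zero, we take a solution $z$ of the reduced
equation that vanishes at time $T$ and consider
$v=\int_0^Te^{\mu t}z(\cdot,t)\,dt$ as $\mu\to+\infty$. Trivially,
$v=O(e^{\mu T})$. An energy identity for the ordinary differential equation
satisfied by $v$ gives the same bound for $|v|^2$. It follows that $z$ already
vanishes at time $T/2$, and the step can be repeated.

The closest argument known to us is due to Kalimeris and \"Ozsar\i\ \cite{KO}.
For constant coefficients, a Dirichlet control, and initial data in
$L^1\cap L^2$, they combine the Fourier transform in $x$ with the classical lemma
on bounded exponential moments. We use that lemma too (Lemma \ref{l:moments}). It
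is familiar from the proof of the Titchmarsh convolution theorem by Mikusi\'nski
and Ryll-Nardzewski \cite[Chap.~VI]{Y}. Our energy is the one commonly used to
rule out positive eigenvalues (cf.\ \cite{K}). What we add is the halving of $T$,
which handles both the potential and non-integrable initial data. The resulting
uniqueness statement (Theorem \ref{t:backward}) is known. It follows, even for
merely bounded potentials, from the theorem of Escauriaza, Seregin, and
\v Sver\'ak \cite{ESS}, whose proof rests on Carleman estimates. For certain
equations with explicit heat kernels, Dard\'e and Ervedoza \cite{DE} derived such
statements from the Phragm\'en--Lindel\"of principle.

Approximate controllability is reduced by the usual duality argument \cite{F} to
uniqueness for the Cauchy problem with data at $x=0$. That property is also known
in much greater generality (see, e.g., \cite{SS}). Here it follows by iterating
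one integration by parts (Theorem \ref{t:lateral}). The underlying idea, that one
derivative in $t$ is worth two in $x$, goes back to Holmgren and Gevrey. See
\cite{MRR} for its use in control problems with variable coefficients.

In Section \ref{s:main} the main results are reduced to the two uniqueness
theorems, which are proved in Section \ref{s:unique}. Section \ref{s:ex} contains
examples.

\section{Spaces, a semigroup and the main results}\label{s:main}

The states, the controls, and $\gamma$ may be taken either all real-valued or all
complex-valued. All pairings are bilinear.

Following \cite{FK}, put $\DD\varphi=\sqrt{k/\rho}\,\varphi'+Q_1\varphi$. Let
$\HH^1$ be the space of even functions on $\mathbb R$ with finite norm
\[
\Big(\int_{\mathbb R}\big(|\varphi|^2+|\DD\varphi|^2\big)\rho\,dx\Big)^{1/2},
\]
and let $\HH^{-1}$ be its dual. For $f,\varphi\in\HH^1$, the elements $f$,
$\DD^2f$, and $\delta$ of $\HH^{-1}$ act by
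\[
\al f,\varphi\ar=\int_{\mathbb R}f\varphi\rho\,dx,\qquad
\al\DD^2f,\varphi\ar=-\int_{\mathbb R}(\DD f)(\DD\varphi)\rho\,dx,\qquad
\al\delta,\varphi\ar=\varphi(0).
\]
We write $\|\cdot\|$ for the norm of $L^2=L^2(0,+\infty)$ and put
$V=H^1(0,+\infty)$. The dual space $V^*$ has the norm $\|\cdot\|_*$, and the
pairing $\langle f,\psi\rangle$ extends $\int_0^\infty f\psi\,d\lambda$. The
functional $\psi\mapsto\psi(0)$ on $V$ is again denoted by $\delta$.

The Liouville substitution is
\[
(\bS\psi)(x)=\frac{\psi(\sigma(|x|))}{m(x)},\qquad m=(\rho k)^{1/4}.
\]
Since $\DD\varphi=(m\varphi)'/(m\sigma')$ and $\rho=m^2\sigma'$, we have
\begin{equation}\label{liouville}
\DD\bS\psi=(\sgn x)\,\bS\psi',\qquad
\int_{\mathbb R}(\bS\psi_1)(\bS\psi_2)\rho\,dx
=2\int_0^\infty\psi_1\psi_2\,d\lambda .
\end{equation}
Thus $\bS/\sqrt2$ is an isometry of $V$ onto $\HH^1$, and it extends to an
isometry of $V^*$ onto $\HH^{-1}$. Put $r=q\circ\sigma^{-1}$ on $(0,+\infty)$.
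Condition \eqref{bounded} says that $M=\|r\|_{L^\infty}$ is finite, and
\eqref{integrable} says that $r\in L^1(0,+\infty)$.

Define the bounded operator $A:V\to V^*$ by
\begin{equation}\label{form}
\langle Af,\psi\rangle=\int_0^\infty(f'\psi'+rf\psi)\,d\lambda .
\end{equation}
We use the following standard fact (see \cite[Sect.~3.6]{T} or
\cite[Chap.~1]{O}). \emph{If $A:V\to V^*$ is bounded and
$\re\langle Af,\bar f\rangle+c\|f\|^2\ge\|f\|_V^2$ for some $c$ and all $f\in V$,
then $-A$, with domain $V$, generates a strongly continuous analytic semigroup
$e^{-tA}$ in $V^*$.} In our case $c=M+1$; for real $r$ the fact also follows from
the spectral theorem. In particular, for $g\in V^*$ the function
$t\mapsto e^{-tA}g$ belongs to $C^\infty((0,+\infty);V)$, and
\begin{equation}\label{smoothing}
\|e^{-tA}g\|_*+t\|Ae^{-tA}g\|_*+t\|e^{-tA}g\|_V\le C\|g\|_*,\qquad 0<t\le T.
\end{equation}

\begin{lemma}\label{l:delta}
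For $g\in V^*$ and $0<t\le T$,
\begin{equation}\label{delta}
\langle g,e^{-tA}\delta\rangle=(e^{-tA}g)(0),\qquad
\|e^{-tA}\delta\|_V\le\sqrt2\,Ct^{-3/4}.
\end{equation}
\end{lemma}

\begin{proof}
The form \eqref{form} is symmetric, so
$\langle e^{-sA}g,e^{-(t-s)A}\delta\rangle$ has zero derivative in $s\in(0,t)$.
Its limits as $s\to0$ and $s\to t$ are the two sides of the identity. For
$f\in V$ we have $|f(0)|^2\le2\|f\|\,\|f\|_V$ and $\|f\|^2\le\|f\|_*\|f\|_V$.
Taking $f=e^{-tA}g$ and using \eqref{smoothing}, we get
$|f(0)|\le\sqrt2\,Ct^{-3/4}\|g\|_*$. Together with the identity, this gives the
estimate.
\end{proof}

\subsection{The main results}

As in \cite{FK}, problem \eqref{eq}--\eqref{ic} is understood as the following
problem for the even extension $W$ of $w$:
\begin{equation}\label{W}
W_t=\DD^2W-qW-2\sqrt{(\rho k)(0)}\,u\delta,\qquad W(\cdot,0)=W^0\in\HH^1 .
\end{equation}
A solution is a function $W:[0,T]\to\HH^1$ that is absolutely continuous in
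$\HH^{-1}$, takes the initial value $W^0$, and satisfies the equation for almost
all $t$.

Write $W=\bS z$ and $W^0=\bS z^0$, and test \eqref{W} with $\bS\psi$, $\psi\in V$.
By \eqref{liouville}, problem \eqref{W} is equivalent to
\begin{equation}\label{z}
z_t+Az=-m(0)u\delta,\qquad z(\cdot,0)=z^0\in V.
\end{equation}
Any solution of \eqref{z} is given by Duhamel's formula
\begin{equation}\label{duhamel}
z(\cdot,t)=e^{-tA}z^0-m(0)\int_0^tu(t-s)\,e^{-sA}\delta\,ds .
\end{equation}
By Lemma \ref{l:delta}, the integral is the convolution of a bounded function
with a function in $L^1(0,T;V)$. Hence the right-hand side belongs to
$C([0,T];V)$, and since $V$ is the domain of $A$, it does solve \eqref{z}. So for
each $u\in L^\infty(0,T)$ problem \eqref{W} has exactly one solution, and this
solution is continuous in $\HH^1$.

\begin{definition}
Let $\mathcal R_T(W^0)$ be the set of end states $W(\cdot,T)$ of \eqref{W} as $u$
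runs over $L^\infty(0,T)$. We call $W^0$ \emph{controllable} to $W^T$ in time $T$
if $W^T\in\mathcal R_T(W^0)$, and \emph{approximately controllable} to $W^T$ in
time $T$ if $W^T$ lies in the closure of $\mathcal R_T(W^0)$ in $\HH^1$.
\end{definition}

In both theorems below, $\rho$ and $k$ are as in Section \ref{s:intro}, and $T>0$
is arbitrary.

\begin{theorem}\label{t:null}
Under \eqref{bounded} and \eqref{integrable}, the only state $W^0\in\HH^1$
controllable to $0$ in time $T$ is $W^0=0$.
\end{theorem}

\begin{theorem}\label{t:approx}
Under \eqref{bounded}, for all $W^0,W^T\in\HH^1$ the state $W^0$ is approximately
controllable to $W^T$ in time $T$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:null}]
If $W(\cdot,T)=0$, then $z=\bS^{-1}W$ satisfies the hypotheses of Theorem
\ref{t:backward} below. Hence $z^0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
By \eqref{duhamel}, we have to show that the integrals
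$\int_0^Tu(T-s)e^{-sA}\delta\,ds$, $u\in L^\infty(0,T)$, form a dense subspace of
$V$. Let $g\in V^*$ annihilate this subspace. Then \eqref{delta} gives
\[
\int_0^Tu(T-s)\,(e^{-sA}g)(0)\,ds=0\quad\text{for all }u\in L^\infty(0,T).
\]
Thus $(e^{-sA}g)(0)=0$ for $s\in(0,T)$, and $g=0$ by Theorem \ref{t:lateral}
below.
\end{proof}

\section{Two uniqueness theorems for the reduced equation}\label{s:unique}

We begin with the classical lemma on exponential moments. For completeness we
include its proof, which uses Phragm\'en's formula (cf.\ \cite[Chap.~VI]{Y}).

\begin{lemma}\label{l:moments}
Let $h\in C[0,T]$ and $0\le a<T$. If
$\big|\int_0^Te^{\mu t}h(t)\,dt\big|\le Ke^{a\mu}$ for some $K$ and all large
$\mu>0$, then $h=0$ on $[a,T]$.
\end{lemma}

\begin{proof}
For $b\in(a,T)$, the exponential series gives
\[
\int_0^T\Big(1-\exp\big(-e^{\mu(t-b)}\big)\Big)h(t)\,dt
=\sum_{n=1}^\infty\frac{(-1)^{n-1}}{n!}\,e^{-n\mu b}\int_0^Te^{n\mu t}h(t)\,dt .
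\]
Let $\mu\to+\infty$. The left-hand side tends to $\int_b^Th\,dt$ by dominated
convergence. The modulus of the right-hand side is at most
$K\big(\exp(e^{-\mu(b-a)})-1\big)$, which tends to $0$. Hence $\int_b^Th\,dt=0$
for every $b\in(a,T)$.
\end{proof}

No boundary condition is imposed in the next theorem.

\begin{theorem}\label{t:backward}
Let $r\in L^1(0,+\infty)\cap L^\infty(0,+\infty)$, and let $z\in C([0,T];V)$
satisfy $z_t=z_{\lambda\lambda}-rz$ on $(0,+\infty)\times(0,T)$ in the sense of
distributions. If $z(\cdot,T)=0$, then $z=0$.
\end{theorem}

\begin{proof}
Put $z^0=z(\cdot,0)$. For $\mu\ge\max\{1,4\|r\|_{L^1}^2\}$, consider
\[
v(\lambda)=\int_0^Te^{\mu t}z(\lambda,t)\,dt .
\]
Then $v\in V$ and $\|v'\|\le K_0e^{\mu T}$, where
$K_0=T\max_t\|z(\cdot,t)\|_V$. Multiplying the equation by $e^{\mu t}$,
integrating by parts in $t$, and using $z(\cdot,T)=0$, we find
\[
v''+\mu v=rv-z^0 .
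\]
In particular, $v\in H^2(0,+\infty)$. So the function $E=|v'|^2+\mu|v|^2$ is
bounded, absolutely continuous, and tends to $0$ at $+\infty$. Since
$2|v||v'|\le E/\sqrt\mu$, we have
\[
|E'|=\big|2\re\big(\overline{v'}\,(rv-z^0)\big)\big|
\le\frac{|r|}{\sqrt\mu}\,E+2|v'||z^0| .
\]
Integration over $(0,+\infty)$ yields
$\sup E\le\frac12\sup E+2\|v'\|\,\|z^0\|$. Therefore
\[
|v(\lambda)|^2\le\sup E\le4K_0\|z^0\|\,e^{\mu T},\qquad\lambda\ge0 .
\]
For each $\lambda$, Lemma \ref{l:moments} now applies to $h=z(\lambda,\cdot)$
with $a=T/2$. Hence $z(\cdot,t)=0$ for $t\in[T/2,T]$. Repeating the argument with
$T/2,T/4,\dots$ in place of $T$, we get $z(\cdot,t)=0$ for all $t\in(0,T]$, and
by continuity also for $t=0$.
\end{proof}

\begin{theorem}\label{t:lateral}
Let $r\in L^\infty(0,+\infty)$ and $g\in V^*$. If $(e^{-tA}g)(0)=0$ for all
$t\in(0,T)$, then $g=0$.
\end{theorem}

\begin{proof}
Fix $t\in(0,T)$ and put $f_n=A^ne^{-tA}g=(-d/dt)^ne^{-tA}g\in V$, $n\ge0$.
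Differentiating the hypothesis in $t$, we get $f_n(0)=0$. By \eqref{form}, the
equality $Af_n=f_{n+1}\in L^2$ means that
\[
f_n\in H^2(0,+\infty),\qquad f_n''=rf_n-f_{n+1},\qquad f_n'(0)=0 .
\]
For $n\ge1$ we can write $f_n=e^{-tA/2}\big(Ae^{-tA/(2n)}\big)^ng$, so
\eqref{smoothing} gives
\begin{equation}\label{growth}
\|f_n\|\le\frac{2C}{t}\Big(\frac{2Cn}{t}\Big)^n\|g\|_*\le(Bn)^n
\end{equation}
with $B$ independent of $n$.

For $\tau>0$ put $N_\tau(h)=\|e^{-\tau\lambda}h\|$. If $h\in V$ and $h(0)=0$, then
\[
2\tau N_\tau(h)^2=\int_0^\infty e^{-2\tau\lambda}\big(|h|^2\big)'\,d\lambda
\le2N_\tau(h)N_\tau(h'),
\]
that is, $\tau N_\tau(h)\le N_\tau(h')$. Applying this to $f_n$ and to $f_n'$, we
obtain
\[
\tau^2N_\tau(f_n)\le N_\tau(f_n'')\le MN_\tau(f_n)+N_\tau(f_{n+1}).
\]
By induction, $(\tau^2-M)^nN_\tau(f_0)\le N_\tau(f_n)\le\|f_n\|$ for all $n$ and
all $\tau>\sqrt M$. Now take $\tau=n$ and use \eqref{growth}. For every $L>0$,
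\[
\|f_0\|_{L^2(0,L)}\le e^{nL}N_n(f_0)
\le\Big(\frac{Be^Ln}{n^2-M}\Big)^n\to0\quad\text{as }n\to\infty .
\]
Thus $e^{-tA}g=0$ for every $t\in(0,T)$. Letting $t\to0$, we get $g=0$.
\end{proof}

This completes the proofs of Theorems \ref{t:null} and \ref{t:approx}.

\section{Examples}\label{s:ex}

\begin{example}
Let $\rho=k=(1+x^2)^2$ and $\gamma=0$. Then $\sigma(x)=x$, $Q_1=2x/(1+x^2)$, and
$q=2/(1+x^2)$. Conditions \eqref{bounded} and \eqref{integrable} hold, so both
Theorems \ref{t:null} and \ref{t:approx} apply. The assumptions of \cite{FK}
fail, since $\sigma q\notin L^1(0,+\infty)$.
\end{example}

\begin{example}
Let $\rho=k=1$ and $\gamma=\cos x$. Then $q=-\cos x$ is bounded but does not
decay. Theorem \ref{t:approx} still gives approximate controllability in every
time $T>0$. Condition \eqref{integrable} fails, so Theorem \ref{t:null} does not
cover this system; to exclude controllability to zero here, one can appeal to
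\cite{ESS}.
\end{example}

\end{document}
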